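\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Price of Continuity for Mode Connectivity and Model Aggregation in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode connectivity suggests that a federated learning server could improve on parameter averaging. Two-layer networks with $N$ bounded neurons can be connected, or merged at the same width, with $L^2$ error $O(N^{-1/2})$ in any input dimension $d$. These constructions make discrete choices. We determine what remains possible when the output must depend continuously on the given models. For two-layer ReLU networks with bounded neurons and Gaussian inputs, we consider continuous aggregation rules and continuous path rules with bounded output norm. For large $d$, their optimal worst-case error is $\min\{1,\sqrt{d/N}\}$, up to constants when $N\le d^2$ and up to a polylogarithmic factor when $N\le e^{cd}$. When $N<d$, no continuous rule improves on FedAvg by more than a constant factor in the worst case. The optimal rules use the unlabeled input distribution and are not claimed to be efficient. For Frobenius-bounded ReLU networks of any fixed depth and a fixed number of clients, the optimal aggregation error is bounded below when $N<d$ and vanishes as $N/d\to\infty$.
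\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) repeatedly turns the models of several clients into one model. FedAvg \cite{mcmahan} does so by averaging parameters, and the average can be poor once heterogeneous data have pulled the clients apart. Zhou, Zhang and Tsang \cite{zhou} examined this difficulty through mode connectivity. They found loss barriers on straight lines between global modes trained under different heterogeneity, and removed the barriers with bent paths. They also bounded the connectivity error by means of dropout stability. The width term of their bound does not involve the input dimension. These findings suggest that a moderately wide network leaves room for a nonlinear replacement of the average.

A server, however, needs a single rule that handles whichever models it receives, and small changes in those models should not cause jumps in the result. Continuity is the weakest such requirement. Parameter averaging is continuous, and so is any fixed number of gradient steps on a smooth distillation or curve-finding objective. Selecting a good subset of neurons is not. This raises a question that the existence of paths does not answer: \emph{how wide must a network be before its connectivity can be used by a continuous rule?}

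We show that the answer is set by the ratio of the width $N$ to the input dimension $d$. Our lower bounds are worst-case bounds for Gaussian inputs. Our upper bounds hold for any known input distribution whose second-moment matrix is at most the identity. The contributions are as follows:
\begin{itemize}
\item For two-layer ReLU networks with bounded neurons, we construct a continuous aggregation rule with error $O(\sqrt{d/N})$, for any number of clients and any client drift. It treats clients symmetrically and coincides with FedAvg at small drift. A continuous path rule attains the same rate.
\item We prove that this rate is optimal among continuous rules with bounded output norm. For large $d$, the bounds match up to constants when $N\le d^2$, and up to a polylogarithmic factor when $N\le e^{cd}$. Since discontinuous rules attain $O(N^{-1/2})$, continuity raises the required width by a factor of about $d$ in this range.
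\item We show that a bound on the total norm cannot replace the bound on individual neurons: continuous, anonymous and unanimous rules then have constant error at every width $N\ge3$. Without unanimity, the threshold $N\asymp d$ extends to Frobenius-bounded networks of fixed depth with a fixed number of clients.
\end{itemize}

\section{Related Works}

\textbf{Mode connectivity.}
Low-loss curves between trained networks were found in \cite{garipov,draxler}. Dropout stability implies such curves \cite{kuditipudi}, and mean-field training yields dropout stability \cite{shevchenko}. This argument was carried over to FL in \cite{zhou} under a Gaussian model of the heterogeneity noise. Other works construct star-shaped connections \cite{lin} or relate barriers to approximation rates \cite{baturin}. These results supply a path for given endpoints. We borrow the device of moving neurons while their output weights vanish \cite{kuditipudi}, and ask for paths that vary continuously with the endpoints.

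\textbf{Model aggregation.}
Alternatives to averaging include neuron matching \cite{fedma} and distillation of the client ensemble \cite{feddf}. The matching guarantees of \cite{ferbach} rest on Wasserstein rates, which require a width exponential in the dimension of the neuron distribution. The axioms of continuity, anonymity and unanimity come from topological social choice. Theorem~\ref{thm:unbounded} applies the classical degree argument against means on spheres \cite{eckmann,chichilnisky}.

\textbf{Continuous approximation.}
Maurey's sampling argument gives the dimension-free rate $N^{-1/2}$, whereas fixed hidden weights suffer from the curse of dimensionality \cite{barron}. Best network approximations cannot in general be chosen continuously \cite{kainen}; see \cite{dayan} for a recent example in distillation and \cite{dym} for obstructions to continuous canonicalization. The Borsuk--Ulam theorem was used in \cite{devore} to bound continuous approximation in terms of the number of parameters, and stable versions of such widths are studied in \cite{cohen}. Counting $N(d+1)$ parameters cannot give our lower bound, which spends only one equation per neuron. Our upper bound starts from the known fact that few linear measurements nearly determine a point of a convex hull in Hilbert space \cite{carl,vershynin}. The new step is to decode these measurements continuously into equally few neurons.

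\section{Preliminaries}

\textbf{Networks.}
Throughout, $N\ge2$, and $C,c>0$ denote absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the unit ball, and $\|\cdot\|$ for the norm of $\mathcal H=L^2(\mathbb P)$, where $\mathbb P$ is the input distribution. With $\sigma(t)=\max(t,0)$ and $\phi(w)=\sigma(\ip{w}{\cdot})$, a network $\theta=((a_i,w_i))_{i\le N}\in\Theta_N=(\R\times\R^d)^N$ computes
\begin{equation}
f_\theta=\frac1N\sum_{i=1}^N a_i\phi(w_i).
\end{equation}
Its \emph{path norm} is $\frac1N\sum_i|a_i||w_i|$. The set $\mathcal B_N$ of \emph{bounded networks} is defined by $|a_i|\le1$ and $|w_i|\le1$ for all $i$. This condition plays the role of the bounded-neuron assumption in \cite{zhou}. Let $\mathcal F$ be the closed convex hull of $\{\pm\phi(w):w\in\mathbb B^d\}$ in $\mathcal H$.

\begin{assumption}\label{as:moment}
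The inputs satisfy $\mathbb E[xx^\top]\preceq I_d$.
\end{assumption}
\begin{assumption}\label{as:gauss}
The inputs satisfy $x\sim\mathcal N(0,I_d)$.
\end{assumption}

Under Assumption~\ref{as:moment}, the map $\phi$ is $1$-Lipschitz. Hence bounded networks satisfy $\|f_\theta-f_{\theta'}\|\le\varrho(\theta,\theta')$, where
\[
\varrho(\theta,\theta')=\frac1N\sum_i\big(|a_i-a_i'|+|w_i-w_i'|\big).
\]

\textbf{Federated learning.}
A \emph{profile} $(\theta^1,\dots,\theta^K)$ lists the models of $K\ge2$ equally weighted clients. Its FedAvg model, ensemble and drift are
\[
\bar\theta=\frac1K\sum_k\theta^k,\quad
\bar f=\frac1K\sum_k f_{\theta^k},\quad
\Delta=\frac1K\sum_k\varrho(\theta^k,\bar\theta).
\]

\begin{definition}
(Aggregation rule). An aggregation rule $A$ maps profiles to $\Theta_N$. Its error on a profile is $\|f_{A(\theta^1,\dots,\theta^K)}-\bar f\|$. It is \emph{anonymous} if it does not depend on the order of the clients, and \emph{unanimous} if $A(\theta,\dots,\theta)=\theta$.
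\end{definition}

The error has a direct meaning in FL. Suppose client $k$ has inputs from $\mathbb P$ and labels $f_{\theta^k}(x)$, so that $\theta^k$ is an exact client mode. The FL objective $\frac1K\sum_k\|f-f_{\theta^k}\|^2$ then equals $\|f-\bar f\|^2$ plus a constant. The squared error is therefore the excess global loss. On $\mathcal B_N^K$, FedAvg has error at most $\Delta$.

\textbf{Mode connectivity.}
We measure paths in a way that covers all label distributions at once.

\begin{definition}
(Path rule). A path rule is a map $\pi:\mathcal B_N^2\times[0,1]\to\Theta_N$ such that $\pi(\theta,\theta',\cdot)$ is a path from $\theta$ to $\theta'$. Its error on $(\theta,\theta')$ is the largest distance from $f_{\pi(\theta,\theta',\nu)}$ to the segment $[f_\theta,f_{\theta'}]$. It is \emph{continuous} if it is jointly continuous, and \emph{reversible} if $\pi(\theta',\theta,\nu)=\pi(\theta,\theta',1-\nu)$.
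\end{definition}

If the error is $\varepsilon$, then for any square-integrable labels, the mean-square loss $\mathcal L$ along the path obeys
\begin{equation}\label{eq:barrier}
\sqrt{\mathcal L(\pi(\theta,\theta',\nu))}\le\max\big\{\sqrt{\mathcal L(\theta)},\sqrt{\mathcal L(\theta')}\big\}+\varepsilon .
\end{equation}

\textbf{The rate without continuity.}
Given a bounded profile, fill each position $i$ with the $i$-th neuron of an independently and uniformly chosen client. The resulting function has mean $\bar f$ and variance at most $1/N$, so some choice has error at most $N^{-1/2}$. Likewise, some half of the neurons of a bounded network, after rescaling, reproduces its function within $CN^{-1/2}$. The dropout construction of \cite{kuditipudi} then joins any two bounded networks with error $CN^{-1/2}$.

\section{Continuous Aggregation of Client Modes}

We begin with a continuous counterpart of the Maurey--Barron theorem. All proofs are in the appendix.

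\begin{theorem}\label{thm:encoder}
(Continuous approximation). Under Assumption~\ref{as:moment}, for every $n\ge1$ there is a continuous map $R_n:\mathcal F\to\Theta_n$ such that
\[
\|f_{R_n(f)}-f\|\le C\sqrt{d/n}\qquad\text{for all }f\in\mathcal F .
\]
Its outputs satisfy $|w_i|\le1$ and $\frac1n\sum_i|a_i|\le1$.
\end{theorem}

The map takes about $n/2$ linear measurements of $f$ and finds $n$ neurons that reproduce them. To state the lower bounds, fix a sufficiently small absolute constant $c_0>0$. For $B\ge1$, put
\begin{equation}
\beta_B=\begin{cases}
1,&N<d,\\[2pt]
\dfrac{\sqrt{d/N}}{\log^{5/4}\!\big(B(2+N/d^2)\big)},&d\le N\le e^{c_0d}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:agg}
(Optimal continuous aggregation). Consider rules defined on $\mathcal B_N^K$, for any $K\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:moment}, there is a continuous, anonymous and unanimous rule whose error on every profile is at most $C\min\{\Delta,\sqrt{d/N}\}$. Its outputs have path norm at most $1$, and it equals FedAvg when $\Delta\le\sqrt{d/N}$.
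\item[(ii)] Under Assumption~\ref{as:gauss}, let $N<d$ and $0<r\le1$. Every continuous rule has error at least $r/(4\sqrt\pi)$ on some profile with $\Delta\le r$.
\item[(iii)] Under Assumption~\ref{as:gauss}, let $d\le N\le e^{c_0d}$. Every continuous rule whose outputs have path norm at most $B$ has error at least $c\beta_B$ on some profile.
\end{enumerate}
\end{theorem}

Part (i) shows that \emph{once $N\gg d$, a continuous rule makes the aggregation error small regardless of client drift}. Part (ii) shows that \emph{for $N<d$, FedAvg is optimal up to a constant at every drift bound $r\le1$}.

The lower bounds assume neither anonymity nor unanimity, and all client output weights in the hard profiles equal $1$, as in the model of \cite{zhou}. They also apply to protocols with any number of rounds in which client $k$ holds the task $y=f_{\theta^k}(x)$, provided that the final model depends continuously on these tasks and, in (iii), obeys the norm bound. Since $R_N(\bar f)$ is an aggregation rule, they show that Theorem~\ref{thm:encoder} is sharp as well.

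\textbf{Small jumps do not help.}
Suppose a rule takes values in $\mathcal B_N$, and every profile has a neighborhood on which its outputs differ by at most $\kappa$ in $\varrho$. Averaging these outputs with a partition of unity gives a continuous rule within $\kappa$ of the original. In the settings of (ii) and (iii), the worst-case error is thus at least $c\beta_1-\kappa$.

\section{Continuous Connectivity of Global Modes}

We next connect arbitrary bounded networks, such as global modes trained under different heterogeneity.

\begin{theorem}\label{thm:path}
(Optimal continuous connectivity).
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:moment}, there is a continuous reversible path rule with error at most $C\min\{1,\sqrt{d/N}\}$ on every pair, whose outputs have path norm at most $1$.
\item[(ii)] Under Assumption~\ref{as:gauss}, let $\pi$ be a continuous path rule. Suppose that $N<d$, or that $d\le N\le e^{c_0d}$ and the outputs have path norm at most $B$. Then $\pi$ has error at least $c\beta_B$ on some pair. If $\pi$ is reversible, the two networks can be chosen to differ only by a permutation of neurons.
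\end{enumerate}
\end{theorem}

By \eqref{eq:barrier}, the rule in (i) joins any two bounded zero-loss modes with loss $O(d/N)$ along the way, without access to the labels. Conversely, in the reversible case of (ii), take the common function of the two endpoints as the task. Both endpoints have zero loss and represent the same mode, yet the path has a loss barrier of at least $c\beta_B^2$.

\section{Analysis beyond Bounded Two-Layer Networks}

\textbf{Unbounded neurons.}
Bounded neurons ensure dropout stability. If only the path norm is bounded, a single neuron can carry a whole feature, and then no width suffices for Theorem~\ref{thm:agg}(i).

\begin{theorem}\label{thm:unbounded}
(An obstruction at every width). Under Assumption~\ref{as:gauss}, let $N\ge3$ and $K\ge2$. Consider any continuous, anonymous and unanimous rule on profiles of networks with path norm at most $1$. There is a profile in which every client computes $x\mapsto x_1/2$ and on which the squared error is at least $1/8$.
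\end{theorem}

The modes in the proof form a sphere of dimension $N-2$. Any two are connected without a barrier, so connectivity alone does not make aggregation possible, even if the server knows the task.

\textbf{Deep networks.}
For $L\ge2$, consider scalar networks $W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ with hidden widths $N$. Client networks satisfy $\|W_\ell\|_F\le1$ for all $\ell$. A rule may output any network of this architecture, and its error is again the distance to the ensemble.

\begin{theorem}\label{thm:deep}
(The threshold at fixed depth). Under Assumption~\ref{as:moment}, some continuous anonymous rule has error at most
\[
C_L\,K^{L/2-1}(d/N)^{2^{-L}}
\]
on every profile, where $C_L$ depends only on $L$. Under Assumption~\ref{as:gauss} with $N<d$, every continuous rule has error at least $1/(4\sqrt\pi)$ on some profile.
\end{theorem}

We do not claim that this exponent is optimal.

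\section{Discussion and Future Work}

Individual bounded two-layer networks can be connected and merged at a width independent of the input dimension. For Gaussian inputs, doing so continuously for all of them requires a width at least proportional to that dimension, and such a width suffices.

The results have two main limitations. First, the lower bounds concern the worst case. They apply to each realization of a randomized continuous rule, but fresh sampling of neurons still has small expected error on each fixed profile. Second, the optimal rules depend on $\mathbb P$, and we bound neither their running time nor their modulus of continuity.

Three questions remain open: \textit{i}) whether an efficient Lipschitz rule attains $\sqrt{d/N}$; \textit{ii}) the exact dependence on small drift when $N\gg d$; \textit{iii}) the sharp rate for deep networks.

\appendix[Proof]

\subsection{Proof of Theorem \ref{thm:encoder}}

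For a compact subset $\mathcal D$ of a Hilbert space, let $\gamma(\mathcal D)$ be the supremum, over finite $\mathcal D'\subset\mathcal D$, of $\mathbb E\max_{f\in\mathcal D'}|\ip{g}{f}|$, where $g$ is standard Gaussian on the span of $\mathcal D'$. Passing to the closed absolutely convex hull preserves both compactness and $\gamma$. If $0\in\mathcal D$ and $F$ is $\Lambda$-Lipschitz with $F(0)=0$, the Sudakov--Fernique inequality gives
\begin{equation}\label{eq:contraction}
\gamma(F(\mathcal D))\le2\Lambda\gamma(\mathcal D).
\end{equation}
In particular, $\gamma(\mathcal F)\le2\gamma(\mathbb B^d)\le2\sqrt d$.

\begin{lemma}\label{lem:sketch}
(Linear sketch). Let $\mathcal C$ be compact and absolutely convex, with $\gamma(\mathcal C)\le\Gamma$ and $\Gamma>0$. For every $m\ge1$ there is a bounded linear map $S$ into $\R^m$ such that
\[
\big|\,|S(f-f')|-\|f-f'\|\,\big|\le C\Gamma/\sqrt m\quad\text{for all }f,f'\in\mathcal C .
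\]
\end{lemma}
\begin{proof}
Choose a finite-rank orthogonal projection $Q$ that moves each point of $2\mathcal C$ by at most $\Gamma/\sqrt m$. The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} states that a standard Gaussian matrix $G$ with $m$ rows satisfies
\[
\mathbb E\sup_{t\in T}\big||Gt|-\sqrt m\,|t|\big|\le C\gamma(T)
\]
for bounded finite-dimensional $T$. Apply it to $T=Q(2\mathcal C)$, and take $S=GQ/\sqrt m$ for a suitable realization of $G$.
\end{proof}

A \emph{continuous $M$-term mixture} on a space $Z$ with atoms in $V$ consists of continuous maps $v_i:Z\to V$ and $\lambda_i:Z\to[0,1]$, for $i\le M$, with $\sum_i\lambda_i=1$.

\begin{lemma}\label{lem:cara}
(Continuous Carath\'eodory theorem). Let $Z\subset\R^p$ be compact, let $V$ be a compact convex subset of a Euclidean space, and let $\Phi:Z\times V\to\R^m$ be continuous. For any continuous finite mixture and any $n\ge p+m+1$, the function
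\[
z\mapsto\sum_i\lambda_i(z)\,\Phi(z,v_i(z))
\]
is a uniform limit of the corresponding functions of continuous $n$-term mixtures.
\end{lemma}
\begin{proof}
It suffices to pass from $M\ge p+m+2$ terms to $M-1$ terms with arbitrarily small error. After a small perturbation, all $\lambda_i$ are strictly positive.

\textbf{A continuous null vector.}
Let $E=\{u\in\R^M:\sum_iu_i=0\}$, and define $G(z):E\to\R^m$ by $G(z)u=\sum_iu_i\Phi(z,v_i(z))$. The non-surjective linear maps $E\to\R^{m+1}$ form a finite union of submanifolds of codimension at least $M-m-1>p$. Approximate $z\mapsto(G(z),0)$ by a polynomial map and add a small constant. The constants for which the result meets these submanifolds form a null set. Thus, for any $\delta>0$, we obtain a continuous family $(\tilde G(z),e(z)):E\to\R^m\times\R$ of surjections with $\|\tilde G(z)-G(z)\|_{\rm op}\le\delta$ on $Z$. The minimum-norm solution $u(z)$ of $\tilde G(z)u=0$, $e(z)u=1$ is continuous and nonzero.

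\textbf{Emptying a position.}
Since $u\in E\setminus\{0\}$ has a negative entry,
\[
\mu=\lambda+\frac{u}{\max_i(-u_i/\lambda_i)}
\]
is a continuous probability vector with a zero entry at every $z$. Since $\tilde G(\mu-\lambda)=0$, we have $|G(\mu-\lambda)|\le2\delta$.

\textbf{Moving the last atom.}
The zero entry depends on $z$, so we distribute the last atom over the empty positions. For $0<\tau<1/(2M)$, define probability vectors by
\[
\mu_i'\propto(\mu_i-2\tau)_+,\qquad \omega_i\propto(\tau-\mu_i)_+ .
\]
Both are well defined and continuous, and $\mu'\to\mu$ uniformly as $\tau\to0$. Let $s_i=\min\{1,(2-\mu_i/\tau)_+\}$, and for $i<M$ put
\[
v_i'=(1-s_i)v_i+s_iv_M,\qquad \lambda_i'=\mu_i'+\omega_i\mu_M' .
\]
If $\mu_i'>0$, then $v_i'=v_i$ and $\omega_i=0$. If $\omega_i>0$, then $v_i'=v_M$ and $\mu_i'=0$. If $\mu_M'>0$, then $\sum_{i<M}\omega_i=1$. Hence $(\lambda_i',v_i')_{i<M}$ and $(\mu_i',v_i)_{i\le M}$ define the same measure on $V$.
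\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:encoder}]
For $n\le2$, use the zero network. Otherwise let $m=\lfloor(n-1)/2\rfloor$, and take $S$ from Lemma~\ref{lem:sketch} for $\mathcal F$. Set $Z=S(\mathcal F)$, $V=[-1,1]\times\mathbb B^d$ and $\Phi(z,(s,w))=S(s\phi(w))$.

Every point of $Z$ is a limit of finite convex combinations of values of $\Phi$. By compactness and a partition of unity, some continuous finite mixture has value within $1/\sqrt n$ of $z$ at every $z\in Z$. Lemma~\ref{lem:cara} with $p=m$ replaces it by an $n$-term mixture $(\lambda_i,(s_i,w_i))$ with value within $2/\sqrt n$ of $z$.

Let $R_n(f)$ have neurons $(n\lambda_is_i,w_i)$, evaluated at $z=Sf$. Its function lies in $\mathcal F$, so Lemma~\ref{lem:sketch} bounds its distance from $f$ by $2/\sqrt n+C\sqrt{d/m}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:agg}(i) and \ref{thm:path}(i)}

\begin{lemma}\label{lem:homotopy}
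(Deformation to a canonical network). Under Assumption~\ref{as:moment}, there are continuous maps $R:\mathcal F\to\Theta_N$ and $H:\mathcal B_N\times[0,1]\to\Theta_N$, with outputs of path norm at most $1$, such that $H(\theta,0)=\theta$, $H(\theta,1)=R(f_\theta)$, and
\[
\|f_{R(f)}-f\|\le C\sqrt{d/N},\quad\|f_{H(\theta,\nu)}-f_\theta\|\le C\sqrt{d/N}.
\]
\end{lemma}
\begin{proof}
Let $t_*=\lfloor\log_2N\rfloor+1$. Put $n_0=0$ and $n_t=\min\{2^t,N\}$ for $1\le t\le t_*$. Put $I_0=I_1=\emptyset$ and $I_t=\{2^{t-2}+1,\dots,2^{t-1}\}$ for $t\ge2$. For $t\ge2$, let
\[
g_t=\frac1{n_t}\sum_{i\le n_t}a_i\phi(w_i)\in\mathcal F .
\]
Define \emph{state $t$} as follows. Positions above $n_t$ hold their original neurons. Positions in $I_t$ hold $R_{|I_t|}(g_t)$, with output weights multiplied by $n_t/|I_t|$. All other neurons are zero.

State $0$ is $\theta$, and the function of state $1$ is within $2/N$ of $f_\theta$. For $t\ge2$ we have $|I_t|\ge n_t/4$, so the function of state $t$ differs from $f_\theta$ by at most
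\[
\frac{n_t}{N}\,C\sqrt{4d/n_t}\le2C\sqrt{d/N}.
\]

The positions in $I_{t+1}$ are zero in state $t$. To reach state $t+1$, first move their hidden weights linearly to the new values. Next interpolate all output weights linearly. Finally shrink the hidden weights of the emptied positions to zero. The function stays on the segment between the functions of the two states, so errors do not accumulate. Throughout, $|w_i|\le1$ and $\frac1N\sum_i|a_i|\le1$.

Each move is continuous in $\theta$, and their concatenation defines $H$. State $t_*$ depends on $\theta$ only through $g_{t_*}=f_\theta$. Its formula defines $R$ on all of $\mathcal F$.
\end{proof}

\begin{proof}[Proof of the two upper bounds]
For aggregation, let $u=\Delta/\sqrt{d/N}$ and
\[
A=\begin{cases}
\bar\theta,&u\le1,\\
H(\bar\theta,u-1),&1\le u\le2,\\
R\big((3-u)f_{\bar\theta}+(u-2)\bar f\big),&2\le u\le3,\\
R(\bar f),&u\ge3.
\end{cases}
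\]
This rule is continuous, anonymous and unanimous. The error bound follows from Lemma~\ref{lem:homotopy} and $\|f_{\bar\theta}-\bar f\|\le\Delta$.

For paths, spend a third of the time on each of $H(\theta,\nu)$, $R((1-\nu)f_\theta+\nu f_{\theta'})$ and $H(\theta',1-\nu)$, with $\nu$ running over $[0,1]$. This rule is continuous and reversible. Its error is at most $C\sqrt{d/N}$ by Lemma~\ref{lem:homotopy}, and at most $2$ because all functions involved have norm at most $1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:agg}(ii), \ref{thm:agg}(iii) and \ref{thm:path}(ii)}

We index features by $z$ in the unit sphere $\mathbb S^N\subset\R^{N+1}$. The features will be odd in $z$, while the networks produced by a rule will be even. For $v\ne0$, write $\hat v=v/|v|$. If $N<d$, we regard $\R^{N+1}$ as a subspace of $\R^d$ and use $J=1$ feature, $u_1(z)=z$. Otherwise we use the following lemma.

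\begin{lemma}\label{lem:features}
(Odd features). Let $d\le N\le e^{c_0d}$. There are positive integers $J\le\min\{CN/d,N/2\}$ and $b\le C(1+N/d^2)$, and odd continuous maps $u_1,\dots,u_J:\mathbb S^N\to\mathbb B^d$, such that for all $z$ and all $v\in\R^d$:
\begin{enumerate}
\item[(a)] at most $J/8$ of the $u_j$ are not unit vectors;
\item[(b)] at most one $j$ satisfies $|\ip{v}{u_j}|>\frac45|v||u_j|$;
\item[(c)] $\sum_{j:u_j\ne0}\ip{v}{\hat u_j}^2\le2b|v|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $2\le e^{c_0d}$, taking $c_0$ small makes $d$ larger than any prescribed constant. Set $D=\lfloor d/2000\rfloor$, $J_0=\lceil160N/D\rceil$, $s=\min\{J_0,\lfloor D/2\rfloor\}$, $b=\lceil J_0/s\rceil$ and $J=bs$. Then $J_0\le J\le2J_0$, and the stated size bounds hold.

Choose $b$ independent uniformly random $D$-dimensional subspaces $E_1,\dots,E_b$ of $\R^d$. Using $1/4$-nets of size $9^D$, the probability that two given subspaces contain unit vectors with inner product above $1/4$ is at most $2\cdot81^De^{-d/128}\le2e^{-d/200}$. As $b\le e^{c_0d}$, we can fix subspaces for which this happens for no pair.

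Consider tuples of linear maps $Z_l:\R^s\to E_l$, for $l\le b$. The tuples with kernel dimensions $r_1,\dots,r_b$ form a submanifold of codimension
\[
\sum_lr_l(D-s+r_l)\ge\frac D2\sum_lr_l .
\]
Let $z\mapsto(Z_l(z))_l$ be a generic linear map. By parametric transversality, its restriction to $\mathbb S^N$ avoids all these submanifolds of codimension greater than $N$. Thus at most $2N/D$ of the $J$ singular values vanish at any $z$. By compactness, after multiplication by a large constant, at most $2N/D$ of them are less than $1$.

Replace each singular value $t$ by $\min\{t,1\}$. This operation on matrices is odd and continuous. The resulting columns $y_1,\dots,y_J$ satisfy $|y_j|\le1$ and $\sum_j(1-|y_j|^2)\le2N/D$. Let $u_j=\zeta(|y_j|^2)\hat y_j$, where $\zeta$ increases continuously from $0$ on $[0,4/5]$ to $1$ on $[9/10,1]$, and let $u_j=0$ if $y_j=0$. At most $20N/D\le J/8$ of the $u_j$ are not unit vectors, which is (a).

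Each modified matrix has operator norm at most $1$. Within one block, therefore,
\[
\sum_{j:u_j\ne0}\ip{v}{\hat u_j}^2\le\tfrac54|v|^2 .
\]
This gives (c). Since $2(4/5)^2>5/4$, it also excludes two indices of the same block in (b). For indices in different blocks, $|\hat u_j\pm\hat u_{j'}|\le\sqrt{5/2}<8/5$ excludes them as well.
\end{proof}

\begin{lemma}\label{lem:blind}
(An even family misses every feature somewhere). Under Assumption~\ref{as:gauss}, let $\vartheta:\mathbb S^N\to\Theta_N$ be even and continuous. Suppose that $N<d$, or that $d\le N\le e^{c_0d}$ and all path norms are at most $B$. Then there are $z\in\mathbb S^N$ and $\psi\in\mathcal H$ such that
\begin{gather*}
\|\psi\|\le C/\beta_B,\qquad|\ip{\psi}{f_{\vartheta(z)}}|\le1/16,\\
\ip{\psi}{\phi(tu_j(z))}\ge|tu_j(z)|\quad\text{for all }t\in\R,\ j\le J .
\end{gather*}
If $N<d$, we can take $\|\psi\|=2\sqrt\pi$ and $\ip{\psi}{f_{\vartheta(z)}}=0$.
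\end{lemma}
\begin{proof}
For a unit vector $u$, let $h_{q,u}$ be the normalized Hermite polynomial of degree $q$ evaluated at $\ip{u}{x}$. For even $q\ge2$, the standard Hermite identities give
\[
\ip{h_{q,u}}{h_{q,u'}}=\ip{u}{u'}^q,\quad
\ip{h_{q,u}}{\phi(v)}=\sigma_q|v|\ip{u}{\hat v}^q,
\]
where $|\sigma_q|=(q-3)!!/\sqrt{2\pi\,q!}\ge cq^{-5/4}$ and $\sigma_2=1/(2\sqrt\pi)$. Let $v_1(z),\dots,v_N(z)$ be the hidden weights of $\vartheta(z)$. By the Borsuk--Ulam theorem \cite{matousek}, every odd continuous map $\mathbb S^N\to\R^N$ has a zero.

\textbf{For $N<d$,} apply this to $z\mapsto(\ip{v_i(z)}{z})_{i\le N}$. At a zero, $\psi=h_{2,z}/\sigma_2$ has all the required properties.

\textbf{For $N\ge d$,} apply it to the map with coordinates
\[
\sum_{j\le J}\sgn\ip{v_i}{u_j}\,\big(|\ip{v_i}{u_j}|-\tfrac45|v_i||u_j|\big)_+,\quad i\le N .
\]
This map is odd and continuous. By (b), each sum has at most one nonzero term. At a zero we thus have $|\ip{v_i}{u_j}|\le\frac45|v_i||u_j|$ for \emph{all} $i$ and $j$.

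Let $q$ be the least even integer with $2bB(4/5)^{q-2}\le1/16$, so that $q\le C\log(B(2+N/d^2))$. Put
\[
\psi=\sigma_q^{-1}\sum_{j:u_j\ne0}h_{q,\hat u_j}.
\]
By (c), $|\ip{\psi}{\phi(v_i)}|\le2b(4/5)^{q-2}|v_i|$, and hence $|\ip{\psi}{f_{\vartheta(z)}}|\le1/16$. Since $q$ is even, all terms of $\ip{\psi}{\phi(tu_j)}$ are nonnegative, and the $j$-th equals $|tu_j|$. Finally, (b) and (c) with $v=\hat u_j$ yield
\[
\|\psi\|^2\le\sigma_q^{-2}J\big(1+2b(4/5)^{q-2}\big)\le Cq^{5/2}N/d. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
\textbf{An even family of profiles.}
Choose $KN$ vectors $\xi_i\in\R^{N+1}$, any $N+1$ of which are linearly independent. At most $N$ of the numbers $\ip{\xi_i}{z}$ vanish at any $z\in\mathbb S^N$. By compactness, after scaling, at most $N$ have modulus below $1$.

Assign the $KN$ client neurons cyclically to the $J$ features. Give neuron $i$, assigned to feature $j$, output weight $1$ and hidden weight
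\begin{equation}\label{eq:family}
\clip(\ip{\xi_i}{z})\,u_j(z),
\end{equation}
where $\clip$ truncates to $[-1,1]$. This profile lies in $\mathcal B_N^K$ and is even and continuous in $z$.

Let $\alpha_k(z)$ be the mean norm of the hidden weights of client $k$. Each feature has at most $2KN/J$ neurons, so at most $KN/4$ neurons belong to non-unit features. At most $N\le KN/2$ neurons have a clipped factor of modulus below $1$. Therefore $\frac1K\sum_k\alpha_k\ge1/4$, and this improves to $1/2$ when $N<d$. Any pair $(z,\psi)$ from Lemma~\ref{lem:blind} satisfies $\ip{\psi}{f_{\theta^k}}\ge\alpha_k$.

\textbf{Aggregation.}
The output of a continuous rule on \eqref{eq:family} is even and continuous. Lemma~\ref{lem:blind} gives an error of at least $(1/4-1/16)/\|\psi\|$, which proves Theorem~\ref{thm:agg}(iii).

For $N<d$, multiply the hidden weights in \eqref{eq:family} by $r$. Vectors of norm at most $r$ have mean distance at most $r$ from their average, so $\Delta\le r$. The error is at least $(r/2)/(2\sqrt\pi)$, which proves Theorem~\ref{thm:agg}(ii).

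\textbf{Paths.}
Take $K=2$ in \eqref{eq:family}, so that $\alpha_1+\alpha_2\ge1/2$. Let $\nu(z)$ be $\frac12+2(\alpha_2-\alpha_1)$ truncated to $[0,1]$. Apply Lemma~\ref{lem:blind} to the even family
\[
\vartheta(z)=\pi\big(\theta^1(z),\theta^2(z),\nu(z)\big).
\]
If $\nu=1$ at the resulting point, then $\vartheta=\theta^2$ and $\ip{\psi}{f_\vartheta}\ge\alpha_2\ge3/8$, a contradiction. Likewise $\nu\ne0$. Hence $|\alpha_1-\alpha_2|<1/4$, and both $\alpha_k$ exceed $1/8$. Every $f\in[f_{\theta^1},f_{\theta^2}]$ then has $\ip{\psi}{f}\ge1/8$, so the error is at least $1/(16\|\psi\|)$.

\textbf{Reversible paths.}
Let $\theta(z)$ consist of $\lfloor N/2\rfloor$ pairs $(1,u_j(z)),(1,-u_j(z))$, assigned cyclically to the features, and one zero neuron if $N$ is odd. Then $\theta(-z)$ is a permutation of $\theta(z)$. At least three quarters of the pairs have unit hidden weights, so the mean hidden norm is at least $1/2$. By reversibility, $\pi(\theta(z),\theta(-z),1/2)$ is even. Lemma~\ref{lem:blind} gives an error of at least $(1/2-1/16)/\|\psi\|$.
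\end{proof}

\subsection{Proof of Theorem \ref{thm:unbounded}}
\begin{proof}
Let $Y$ be the set of nonconstant vectors in $\R^N$, and let $\mathcal S=\{t:\max_it_i=1,\ \min_it_i=-1\}$. Subtracting the mean and normalizing identifies $\mathcal S$ with $\mathbb S^{N-2}$. Shifting and rescaling gives a retraction $\rho:Y\to\mathcal S$.

With $\chi(s)=(2s-1)_+$, define $\theta(t)$ for $t\in\mathcal S$ by $w_i=\clip(2t_i)e_1$ and
\[
a_i=\frac N2\left(\frac{\chi(t_i)}{\sum_l\chi(t_l)}-\frac{\chi(-t_i)}{\sum_l\chi(-t_l)}\right).
\]
This network is continuous in $t$, has path norm $1$, and computes $(\sigma(x_1)-\sigma(-x_1))/2=x_1/2$. Every point of the segment from $t$ to $a(t)$ has entries of both signs. Hence $t\mapsto\rho(a(t))$ is homotopic to the identity.

Suppose the vector of output weights of $A(\theta(t^1),\dots,\theta(t^K))$ always lies in $Y$. Composing it with $\rho$ gives a symmetric continuous map $\mathcal S^K\to\mathcal S$. By unanimity, its restriction to the diagonal has degree $1$. In $H_{N-2}(\mathcal S^K;\mathbb Z)$, the diagonal class is the sum of the $K$ factor classes, and by symmetry these have the same image. The degree is therefore divisible by $K$, a contradiction.

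So some aggregate has all output weights equal. Its function is everywhere nonnegative or everywhere nonpositive. Its squared distance from $x_1/2$ is thus at least $\mathbb E[(x_1/2)^2\mathbf 1_{x_1>0}]=1/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deep}}
\begin{proof}
\textbf{Lower bound.}
Realize each client in \eqref{eq:family} with first-layer rows $w_i/\sqrt N$, one second-layer row with all entries $1/\sqrt N$, and a single unit weight in each later layer. All Frobenius norms are at most $1$. By the Borsuk--Ulam theorem, at some $z$ all first-layer rows of the aggregate are orthogonal to $z$. Its function is then independent of $\ip{z}{x}$ and so is orthogonal to $h_{2,z}$, whereas $\ip{h_{2,z}}{\bar f}\ge1/(4\sqrt\pi)$.

\textbf{Layer covariances.}
For the upper bound, assume $N\ge\max\{d,L+2\}$, since otherwise the zero network suffices. Place the client networks in parallel and divide every layer by $\sqrt K$. This \emph{stacked network} has Frobenius norms at most $1$ and computes $f=K^{1-L/2}\bar f$.

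Let $\mathcal D_1=\phi(\mathbb B^d)$, let $\mathcal C_\ell$ be the closed absolutely convex hull of $\mathcal D_\ell$, and let $\mathcal D_{\ell+1}=\{\sigma\circ g:g\in\mathcal C_\ell\}$. These are compact subsets of the unit ball of $\mathcal H$.

For any network with Frobenius norms at most $1$, let $T_\ell$ map a vector $v$ to the linear combination of the layer-$\ell$ activations with coefficients $v$, where $T_0v=\ip{v}{\cdot}$. By homogeneity, Cauchy--Schwarz and induction on $\ell\ge1$, the $i$-th activation lies in $|W_{\ell,i}|\mathcal D_\ell$, where $W_{\ell,i}$ is the $i$-th row, and $T_\ell$ maps the unit ball into $\mathcal C_\ell$. Consequently $\Sigma_\ell=T_\ell T_\ell^*$ lies in the convex hull of $\{g\otimes g:g\in\mathcal D_\ell\}$.

We use the Hilbert--Schmidt norm on operators, for which $g\mapsto g\otimes g$ is $2$-Lipschitz on the unit ball. The image of the unit ball under $T_\ell$ has support function $g\mapsto\ip{g}{\Sigma_\ell g}^{1/2}$. Hence, if two covariances differ by at most $\varepsilon$, the corresponding images are within Hausdorff distance $\sqrt\varepsilon$.

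Let $m=\lfloor(N-1)/(L+1)\rfloor$. By \eqref{eq:contraction} and Lemma~\ref{lem:sketch}, there are sketches $S_1,\dots,S_{L-1}$ of the possible covariances, and a sketch $S_L$ of $\mathcal C_{L-1}$, each into $\R^m$ with additive distortion at most $\delta=C_L\sqrt{d/N}$. Associate with each profile the vector
\[
z=(S_1\Sigma_1,\dots,S_{L-1}\Sigma_{L-1},S_Lf)\in\R^{Lm}
\]
of its stacked network. This vector is a continuous anonymous function of the profile, with compact range $Z$.

\textbf{Rebuilding the layers.}
We construct layers of width $N$ and Frobenius norm at most $1$, continuously in $z$. Their covariances $\tilde\Sigma_\ell(z)$ will be within $\varepsilon_\ell$ of those of every stacked network with sketch $z$. We start with $\varepsilon_0=0$.

Suppose the first $\ell-1$ layers are built, with associated map $\tilde T_{\ell-1}(z)$. For $|v|\le1$, set
\[
\Phi(z,v)=S_\ell\big(\sigma(\tilde T_{\ell-1}(z)v)^{\otimes2}\big).
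\]
Fix $z\in Z$ and a stacked network with this sketch. For each nonzero row $W_{\ell,i}$, the function $T_{\ell-1}\hat W_{\ell,i}$ is within $\sqrt{\varepsilon_{\ell-1}}$ of $\tilde T_{\ell-1}(z)v_i$ for some $|v_i|\le1$. Give $v_i$ mass $|W_{\ell,i}|^2$, and put any remaining mass on $0$. The value of this mixture under $\Phi(z,\cdot)$ is within $2\sqrt{\varepsilon_{\ell-1}}+\delta$ of the block $z_\ell$.

The same mixture works near $z$ with additional error $\delta$. A partition of unity and Lemma~\ref{lem:cara} with $p=Lm$ give a continuous $N$-term mixture $(\lambda_i,v_i)$ with error at most $2\sqrt{\varepsilon_{\ell-1}}+3\delta$ on $Z$. Take $\sqrt{\lambda_i}\,v_i$ as the rows of layer $\ell$. The sketch inequality then allows
\[
\varepsilon_\ell=2\sqrt{\varepsilon_{\ell-1}}+4\delta .
\]

For the output layer, each $z$ likewise has a neighborhood on which one vector $v$ with $|v|\le1$ satisfies $|S_L\tilde T_{L-1}v-z_L|\le\sqrt{\varepsilon_{L-1}}+2\delta$. Averaging these vectors by a partition of unity gives a network within
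\[
\sqrt{\varepsilon_{L-1}}+3\delta\le C_L(d/N)^{2^{-L}}
\]
of $f$. Multiplying its output layer by $K^{L/2-1}$ completes the proof.
\end{proof}

\end{document}
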